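# Virtual controls and extrapolation: convergence orders up to two for nondegenerate state constrained boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements for an elliptic Neumann boundary control problem with pointwise state constraints in an interior subdomain. The known error bound is $h|\log h|^{1/2}$, with or without virtual control regularization. We show that regularization can be used to raise this order. The state bound is assumed to be smooth and to be touched at finitely many nondegenerate points with positive multipliers. This holds for an open and dense subset of the nonredundant bounds that satisfy the Slater condition.

Suppose that the contact points lie inside the subdomain. Then the scheme of Krumbiegel, Meyer and Rösch has the error $O(h^{4/3}|\log h|^{2/3})$ if its parameter is chosen much larger than previously proposed. In contrast, on any given sequence of quasi-uniform meshes the unregularized scheme is no better than first order for a dense set of such bounds. If the control bounds are inactive, linear combinations of regularized solutions on a single mesh approximate the state with every order below two, and with order two up to logarithms for analytic state bounds. The same holds for the control under standard conditions on the angles of the domain and on the desired state. For the Moreau–Yosida variant we also treat contact on the boundary of the subdomain.

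**Key words.** Optimal control, state constraints, boundary control, virtual control, finite elements, extrapolation, lower bounds.

## 1. Introduction

This paper deals with the optimal control problem

$$
\left.\begin{aligned}
\min\quad &\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Gamma)}\\
&-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }\Omega',
\end{aligned}\right\}\tag{P}
$$

where $\Omega'\subset\subset\Omega$. Let $V_h$ be the space of continuous piecewise linear functions on a mesh of size $h$, and let $U_h=V_h|_\Gamma$. The virtual control concept of Krumbiegel and Rösch [15] leads to the following problem for $(y_h,u_h,v)\in V_h\times U_h\times Z$:

$$
\left.\begin{aligned}
\min\quad &\tfrac12\|y_h-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u_h\|^2_{L^2(\Gamma)}+\tfrac\psi2\|v\|^2_{L^2(\Omega)}\\
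&(\nabla y_h,\nabla\chi)+(y_h,\chi)=(u_h,\chi)_\Gamma+\phi\,(v,\chi)\quad\forall\chi\in V_h,\\
&u_a\le u_h\le u_b\ \text{ on }\Gamma,\qquad y_h+\xi v\ge y_c\ \text{ a.e. in }\Omega'.
\end{aligned}\right\}\tag{P$_h^\alpha$}
$$

Here $\psi>0$. We consider two versions.

- **Scheme I:** $Z=V_h$ and $\phi,\xi\ge0$. This is the scheme of Krumbiegel, Meyer and Rösch [14]. For $\phi=\xi=0$ it is the unregularized discretization.
- **Scheme II:** $Z=L^2(\Omega)$, $\phi=0$ and $\xi>0$. Eliminating $v$ gives the Moreau–Yosida penalty, integrated exactly.

Throughout we write

$$\alpha=\xi^2/\psi,\qquad \eta=h^2|\log h|.$$

In [14] the error of Scheme I is bounded by $C\eta^{1/2}$, under a coupling that implies $\alpha\le\eta^{d+1}$. The same bound is obtained there without regularization, so regularization is justified by algorithmic reasons alone [14, Remark 5.5]. The bound is the square root of the finite element error for the state equation. Without inequality constraints, second order convergence holds on suitable domains [1, 18].

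Similar losses occur for distributed control [3, 5] and Dirichlet control [16]. Merino, Neitzel and Tröltzsch [17] treat finitely many controls and finitely many nondegenerate contact points. They also obtain $\eta^{1/2}$, and reach $\eta$ only under additional conditions on the active set. Joint estimates for regularization and discretization, such as [10, 12, 14], choose the parameter so that the order of the unregularized method is retained.

We show that it pays to regularize much more strongly. Suppose that the multiplier is a finite sum of Dirac measures inside $\Omega'$. A finite element error of size $h^2$ can displace such a measure by a distance $h$, which causes an error of order $h$ in the control. Regularization spreads the measure over a region of radius $\rho=\alpha^{1/(d+2)}$, and the same perturbation then moves its barycenter by only $h^2/\rho$. Since the boundary is far away, the spreading itself changes the control by only $\rho^2$. This last error is independent of the mesh and can be removed by extrapolation.

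For smooth bounds that are nondegenerate in the sense of Definition 2.2, with all contact points in $\Omega'$, we prove the following.

1. For both schemes and every $s<3/2$, provided that $\phi$ is not too large,
$$\|\bar u-u_h\|_{L^2(\Gamma)}+\|\bar y-y_h\|_{L^2(\Omega)}\le C\Big(\rho^2+\frac{\eta}{\rho+\sqrt\eta}+h^s\Big).\tag{1.1}$$
The coupling $\alpha=\eta^{(d+2)/3}$ thus gives the error $h^{4/3}|\log h|^{2/3}$ (Theorem 5.1, Corollary 5.2).
2. If the control bounds are inactive, an explicit combination of $M$ solutions on one mesh has the state error $O(\eta^{2M/(2M+1)})$. For analytic $y_c$ and $M\sim|\log h|$ it is $O(h^2|\log h|^4)$. The controls converge at the same rates if $y_d\in H^2(\Omega)$ and all angles of $\Omega$ are below $2\pi/3$. With active control bounds and a standard measure condition, two solutions give every order below $3/2$ (Theorem 5.3).
3. Without regularization, or with the coupling of [14], the error fails to be $o(h)$ for a dense set of these bounds, whichever mesh sequence is used (Theorem 6.2).
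4. For Scheme II and $\rho\gg\sqrt\eta$, the first two terms in (1.1) are sharp up to the logarithm on general quasi-uniform meshes (Theorem 6.3).

For Scheme II the upper bounds extend, with modified exponents, to contact on $\partial\Omega'$. They then cover an open and dense set of bounds (Proposition 2.4). No mesh structure beyond quasi-uniformity is used. We make no claim for degenerate contact sets, such as the curve in the numerical example of [14].

Several ingredients are known. The local reduction at the contact points is standard in semi-infinite programming [9, 17]. The size $\alpha^{2/(d+2)}$ of the constraint violation at an isolated contact point was identified by Hintermüller, Schiela and Wollner [11]. Extrapolation in a penalty parameter goes back to Fiacco and McCormick [8]. King [13] used it for Dirichlet boundary conditions, and Chizat et al. [4] used it to balance regularization against discretization in optimal transport. Our contribution is the term $\eta/\rho$ in (1.1), the smoothness of the path up to $\alpha=0$ in the variable $\rho$, and the lower bounds.

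Section 2 discusses (P) and the nondegeneracy condition. Section 3 describes the regularization path, and Section 4 the discrete optimality system. The error estimates are proved in Section 5 and the lower bounds in Section 6. One technical proof is deferred to Appendix A.

### 1.1. Assumptions and notation

We set $K=\overline{\Omega'}$ and fix an open set $\Omega''$ with $K\subset\Omega''\subset\subset\Omega$. We write

$$\|\cdot\|_\Gamma=\|\cdot\|_{L^2(\Gamma)},\qquad\|\cdot\|_Y=\|\cdot\|_{L^2(\Omega)}+\|\cdot\|_{L^\infty(K)},\qquad t_\pm=\max\{\pm t,0\}.$$

The state belonging to $u$ is $Su$, and the solution of (P) is $(\bar y,\bar u)$. The set of controls with values in $[u_a,u_b]$ is $U_{ad}$, and $\Pi$ is the pointwise projection onto $[u_a,u_b]$. Positive constants $c,C$ may depend on the data and on the mesh regularity, but not on $h,\phi,\xi,\psi$. The notation $a\sim b$ means $ca\le b\le Ca$. An exponent $s\in(4/3,3/2)$ is fixed arbitrarily.

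**Assumption 1.1.** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $\Omega'$ is the interior of $K$. Near each $x\in K$, a smooth chart maps $x$ to $0$ and $K$ to

$$\mathcal C_k=\{\zeta=(\zeta',\zeta'')\in\mathbb R^{d-k}\times[0,\infty)^k\}.$$

We call $k\in\{0,\dots,d\}$ the *type* of $x$. Moreover $y_d\in L^2(\Omega)$, $y_c\in C^\infty(\bar\Omega)$, $\nu>0$, $u_a<u_b$, and $Su_b>y_c$ on $K$.

Smooth subdomains, polygons and boxes are admissible. The points of type $0$ are those of $\Omega'$. By the maximum principle, the last condition is equivalent to the Slater condition of [14].

**Assumption 1.2.** The meshes are simplicial, shape regular and quasi-uniform. With $\ell_h=|\log h|$ for $d=2$ and $\ell_h=h^{-1}$ for $d=3$,

$$\ell_h\,\phi(\phi+\xi)/\psi\le h^2/|\log h|.$$

This is trivially true for $\phi=0$. For small $h$ it holds under the coupling of [14], and also whenever $\phi\le\xi$ and $\alpha\le\eta^{(d+2)/3}$. Both assumptions are in force throughout.

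## 2. The purely state constrained problem

### 2.1. Optimality conditions

Let $G$ be the solution operator of $-\Delta p+p=\mu$, $\partial_np=0$, where $\mu$ is an $L^2$-function or a measure on $K$. Then $\langle\mu,Su\rangle=(G\mu,u)_\Gamma$. The operators $G:L^2(\Omega)\to H^2(\Omega)$ and $S:H^{1/2}(\Gamma)\to H^2(\Omega)$ are bounded. Interior regularity gives

$$\|Su\|_{L^2(\Omega)}+\|Su\|_{C^l(\overline{\Omega''})}\le C_l\|u\|_{H^{-1/2}(\Gamma)}\qquad\text{for all }l.\tag{2.1}$$

Let $X$ be the trace space of $H^2(\Omega)$. It is compactly embedded in $C(\Gamma)$. Put $N(x)=(G\delta_x)|_\Gamma$, so that $Su(x)=(N(x),u)_\Gamma$. By the mean value property for $-\Delta+1$, the function $N(x)$ is unchanged if $\delta_x$ is replaced by a suitably normalized radial bump function centered at $x$. Hence $N:\overline{\Omega''}\to X$ is smooth. Interior analytic estimates for $Su$ show that $N$ is real analytic with values in $L^2(\Gamma)$.

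We abbreviate

$$f_u=y_c-Su,\qquad q(u,\mu)=\nu^{-1}G(\mu+y_d-Su)|_\Gamma\in X.$$

By [14, Theorem 2.4] and convexity, $\bar u$ solves (P) if and only if there is a measure $\bar\mu\ge0$ on $K$ with

$$\bar u=\Pi\bar q,\qquad\bar q=q(\bar u,\bar\mu),\qquad f_{\bar u}\le0\text{ on }K,\qquad\langle\bar\mu,f_{\bar u}\rangle=0.\tag{2.2}$$

**Lemma 2.1.** *Let $x_1,\dots,x_n\in K$ be distinct and let $\Gamma_0\subset\Gamma$ be nonempty and relatively open. Then the functions $N(x_j)$ and $\partial_iN(x_j)$, $1\le j\le n$, $1\le i\le d$, are linearly independent on $\Gamma_0$.*

*Proof.* A linear combination is the trace of a solution of

$$-\Delta p+p=\sum_j(a_j\delta_{x_j}+b_j\cdot\nabla\delta_{x_j}),\qquad\partial_np=0.$$

Suppose that it vanishes on $\Gamma_0$. The extension of $p$ by zero across a flat piece of $\Gamma_0$ then solves the homogeneous equation near that piece. By analyticity, $p=0$ in the connected set $\Omega\setminus\{x_1,\dots,x_n\}$. If $p\ne0$, then $p$ is a combination of derivatives of Dirac measures, and $-\Delta p+p$ has order at least two. This is impossible, so all coefficients vanish. ∎

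### 2.2. Nondegenerate bounds

Let $\mathcal Y$ be the set of bounds $y_c\in C^\infty(\bar\Omega)$ that satisfy the Slater condition and are not redundant. The latter means that the solution of (P) without state constraint violates that constraint. The set $\mathcal Y$ is open.

**Definition 2.2.** A bound $y_c\in\mathcal Y$ is *nondegenerate* if the gap $g=\bar y-y_c$ has finitely many zeros $x_1,\dots,x_n$ in $K$, and

1. in the chart at each $x_j$, the Hessian of $g$ with respect to $\zeta'$ is positive definite, and the derivatives with respect to the $\zeta_i''$ are positive;
2. (2.2) holds with $\bar\mu=\sum_j\bar m_j\delta_{x_j}$ and all $\bar m_j>0$.

We denote the type of $x_j$ by $k_j$.

For such a bound, $\bar u\not\equiv u_b$ by the Slater condition. Also $\bar u\not\equiv u_a$, since otherwise every control in $U_{ad}$ would be feasible. As $\bar u$ is continuous and $\Gamma$ is connected, we can fix a nonempty open set $\Gamma_0\subset\Gamma$ on which $\bar q=\bar u$ keeps a positive distance from $u_a$ and $u_b$. By Lemma 2.1 the multiplier is unique.

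**Lemma 2.3.** *Let $y_c$ be nondegenerate, let $u_l\in U_{ad}$, and let $\mu_l\ge0$ be a bounded sequence of measures on $K$. Suppose that*

$$\|u_l-\Pi q(u_l,\mu_l)\|_\Gamma\to0,\qquad\|(f_{u_l})_+\|_{L^2(K)}\to0,\qquad\liminf\langle\mu_l,f_{u_l}\rangle\ge0.$$

*Then $u_l\to\bar u$ in $L^2(\Gamma)$, $\mu_l\rightharpoonup^*\bar\mu$, and $q(u_l,\mu_l)\to\bar q$ uniformly.*

*Proof.* Along any subsequence with weak limits $u$ and $\mu$, compactness gives $q(u_l,\mu_l)\to q(u,\mu)$ in $C(\Gamma)$ and $f_{u_l}\to f_u$ in $C(K)$. Thus $u_l\to u$ strongly and $(u,\mu)$ satisfies (2.2). This system has only one solution. ∎

For a measure $\mu\ge0$, let $u[\mu]$ minimize the Lagrangian

$$\tfrac12\|Su-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_\Gamma^2+\langle\mu,f_u\rangle$$

over $U_{ad}$. Equivalently, $u[\mu]=\Pi q(u[\mu],\mu)$. If $\langle\mu,f_{u[\mu]}\rangle\ge0$, comparison with $u_b$ bounds the mass of $\mu$ in terms of the Slater margin. Adding two variational inequalities gives

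$$\nu\|u[\mu]-u[\mu']\|_\Gamma^2\le\langle\mu-\mu',S(u[\mu]-u[\mu'])\rangle.\tag{2.3}$$

Fix $\chi_0\in C_c^\infty(\Omega'')$ with $\chi_0=1$ near $K$. Let $\tilde g$ be smooth in $\Omega''$, nonnegative on $K$ and zero on $\operatorname{supp}\mu$. By (2.2), the bound

$$y_c[\mu,\tilde g]=y_c+\chi_0\,(Su[\mu]-\tilde g-y_c)\tag{2.4}$$

has the optimal control $u[\mu]$, the multiplier $\mu$ and the gap $\tilde g$. Note that $y_c[\bar\mu,g]=y_c$.

**Proposition 2.4.** *The nondegenerate bounds are open and dense in $\mathcal Y$ with respect to the $C^\infty$-topology.*

*Proof.* Let $y_c\in\mathcal Y$ have the multiplier $\bar\mu$. Choose finitely supported measures $\mu_l\ge0$ on $\operatorname{supp}\bar\mu$ with $\mu_l\rightharpoonup^*\bar\mu$. Then $u[\mu_l]\to\bar u$ by (2.3). A partition of unity provides a smooth $g_l$ that equals $|\zeta'|^2+\sum_i\zeta_i''$ in the chart near each atom of $\mu_l$ and is positive elsewhere on $K$. If $\epsilon_l\downarrow0$ fast enough, then $y_c[\mu_l,g+\epsilon_lg_l]\to y_c$. These bounds are nondegenerate for large $l$, since $g$ has a minimum at each atom. This proves density.

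Now let a sequence of bounds converge to a nondegenerate one. By Lemma 2.3 the controls and multipliers converge, so the gaps converge in $C^2$. Eventually each gap has exactly one local minimizer near each $x_j$, this minimizer satisfies condition 1, and there are no zeros elsewhere. The multiplier has positive mass near $x_j$. Hence this minimizer is a zero of the gap and carries that mass. ∎

From now on $y_c$ is nondegenerate.

## 3. Regularization

For $\alpha>0$, let $u_\alpha$ minimize

$$\tfrac12\|Su-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|_\Gamma^2+\tfrac1{2\alpha}\|(f_u)_+\|^2_{L^2(K)}$$

over $U_{ad}$, and set $u_0=\bar u$. Then $u_\alpha=u[\mu_\alpha]$ with $\mu_\alpha=\alpha^{-1}(f_{u_\alpha})_+\,dx|_K$. Lemma 2.3 shows that $u_\alpha\to\bar u$ and $\mu_\alpha\rightharpoonup^*\bar\mu$ as $\alpha\to0$. We rewrite the optimality system so that it remains regular in this limit. The appropriate parameters are

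$$\rho_j=\rho_j(\alpha)=\alpha^{1/(d+2+k_j)},\qquad j=1,\dots,n.$$

### 3.1. A reduced system

Choose small disjoint relatively open neighborhoods $B_j\subset K$ of the $x_j$, with $\bar B_j\subset\Omega'$ if $k_j=0$. Let $u$ be close to $\bar u$ in $L^2(\Gamma)$. By (2.1), $f_u\le-c$ on $K\setminus\bigcup_jB_j$. On $B_j$, the function $f_u$ has a unique maximizer $z_j(u)$. It is of type $k_j$ and depends smoothly on $u$ by the implicit function theorem. The maximal value $F_j(u)=f_u(z_j(u))$ is a smooth convex function of $u$ with

$$F_j(\bar u)=0,\qquad F_j'(u)=-N(z_j(u)).$$

In the chart at $x_j$, Taylor's formula gives

$$F_j(u)-f_u(x)=(x'-z_j')^TA\,(x'-z_j')+\sum_ix_i''b_i,$$

with a positive definite matrix $A$ and positive $b_i$, all smooth in $(x,u)$. Set $\zeta'=A^{1/2}(x'-z_j')$ and $\zeta_i''=x_i''b_i$. Inverting this map yields Morse coordinates $x=\Psi_j(\zeta,u)$, smooth in both arguments, with

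$$f_u(\Psi_j(\zeta,u))=F_j(u)-\Lambda(\zeta),\qquad\Lambda(\zeta)=|\zeta'|^2+\sum_i\zeta_i'',\qquad\zeta\in\mathcal C_{k_j}\text{ small}.\tag{3.1}$$

In particular, for small $t>0$,

$$|\{x\in B_j:F_j(u)-f_u(x)\le t\}|\sim t^{(d+k_j)/2},\tag{3.2}$$

and this set lies within distance $C\sqrt t$ of $z_j(u)$.

For $m$ close to $\bar m_j$ and small $\alpha>0$, define

$$\lambda_j=\alpha^{-1}\big(\sigma_j+f_u-F_j(u)\big)_+\,dx|_{B_j},\tag{3.3}$$

where $\sigma_j>0$ is chosen so that $\lambda_j$ has mass $m$. For $\alpha=0$ put $\sigma_j=0$ and $\lambda_j=m\delta_{z_j(u)}$.

**Lemma 3.1.** *Near $(\bar u,\bar m_j,0)$ there are smooth maps $\Theta_j$, with values in $(0,\infty)$, and $A_j$, with values in $C(\Gamma)$, such that*

$$\sigma_j=\rho_j^2\,\Theta_j(u,m,\rho_j),\qquad(G\lambda_j)|_\Gamma=A_j(u,m,\rho_j).$$

*Both maps are even in the last argument. If $y_c$ and the chart are analytic near $x_j$, then both are analytic, $A_j$ as a map into $L^2(\Gamma)$.*

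*Proof.* We drop the index $j$ and write $\sigma=\rho^2\theta^2$. The dilation $D_r\zeta=(r\zeta',r^2\zeta'')$ has determinant $r^{d+k}$. Hence (3.1) gives

$$\int\varphi\,d\lambda=\theta^{d+2+k}\int_{\mathcal C_k}(1-\Lambda(\zeta))_+\,\big[(\varphi\circ\Psi)\,|\det\partial_\zeta\Psi|\big](D_{\rho\theta}\zeta,u)\,d\zeta.$$

For smooth $\varphi$, the right-hand side is smooth in $(u,\theta,\rho)$, also across $\rho=0$. The substitution $\zeta'\mapsto-\zeta'$ shows that it is even in $\rho$. For $\varphi=1$ and $\rho=0$ it is a positive multiple of $\theta^{d+2+k}$. The mass condition therefore determines $\theta>0$ as a smooth function of $(u,m,\rho)$, even in $\rho$. We set $\Theta=\theta^2$ and obtain the second map from $\varphi=N$. All steps preserve analyticity. ∎

For $m,\rho\in\mathbb R^n$ we define

$$Q(u,m,\rho)=\nu^{-1}\Big(\sum_jA_j(u,m_j,\rho_j)+G(y_d-Su)|_\Gamma\Big),$$

$$\mathcal F(u,m,\rho)=\Big(u-\Pi Q(u,m,\rho),\ \big(F_j(u)-\rho_j^2\Theta_j(u,m_j,\rho_j)\big)_{j=1}^n\Big)\in L^2(\Gamma)\times\mathbb R^n.$$

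Put $m_j^\alpha=\mu_\alpha(B_j)$ and $m^0=\bar m$. For small $\alpha\ge0$ the optimality system yields

$$\mathcal F(u_\alpha,m^\alpha,\rho(\alpha))=0.\tag{3.4}$$

### 3.2. Stability and expansion of the path

**Lemma 3.2.** *For $(u,m)$ and $(u',m')$ near $(\bar u,\bar m)$ and small $|\rho|$,*

$$\|u-u'\|_\Gamma+|m-m'|\le C\|\mathcal F(u,m,\rho)-\mathcal F(u',m',\rho)\|.$$

*Proof.* Let $\mathcal Nl=\sum_jl_jN(x_j)$ and $\mathcal H=S^*S+\sum_j\bar m_jF_j''(\bar u)$. The operator $\mathcal H$ is compact and positive semidefinite. Since $A_j(u,m_j,0)=-m_jF_j'(u)$, the derivative of $Q$ with respect to $(u,m)$ at $(\bar u,\bar m,0)$ is $(w,l)\mapsto\nu^{-1}(\mathcal Nl-\mathcal Hw)$. For measurable $\chi:\Gamma\to[0,1]$ with $\chi=1$ on $\Gamma_0$, set

$$\mathcal L_\chi(w,l)=\big(w-\chi\nu^{-1}(\mathcal Nl-\mathcal Hw),\ -\mathcal N^*w\big).$$

Suppose that $\mathcal L_\chi(w,l)=(r_1,r_2)$, and put $p=\nu^{-1}(\mathcal Nl-\mathcal Hw)$. Then $w=r_1+\chi p$ and

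$$\nu(\chi p,p)_\Gamma=-l\cdot r_2-(\mathcal Hw,w)_\Gamma-\nu(r_1,p)_\Gamma\le C(\|w\|_\Gamma+|l|)(\|r_1\|_\Gamma+|r_2|).$$

Moreover $\|w\|_\Gamma\le\|r_1\|_\Gamma+(\chi p,p)_\Gamma^{1/2}$. By Lemma 2.1,

$$|l|\le C\|\mathcal Nl\|_{L^2(\Gamma_0)}\le C\big((\chi p,p)_\Gamma^{1/2}+\|w\|_\Gamma\big).$$

Together these give $\|w\|_\Gamma+|l|\le C(\|r_1\|_\Gamma+|r_2|)$. Being a compact perturbation of the identity, $\mathcal L_\chi$ is invertible, and the bound for the inverse is independent of $\chi$.

Let $Q$ and $Q'$ be the values at the two given points. Both are uniformly close to $\bar q$. Thus $\Pi Q-\Pi Q'=\chi(Q-Q')$ with some $\chi$ as above. By Lemma 3.1, the difference of the two values of $\mathcal F$ is $\mathcal L_\chi(u-u',m-m')$ plus a remainder. In a sufficiently small neighborhood, the remainder is bounded by an arbitrarily small multiple of $\|u-u'\|_\Gamma+|m-m'|$ and can be absorbed. ∎

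We say that *the control bounds are inactive* if $u_a<\bar u<u_b$ everywhere on $\Gamma$. For active bounds we shall use the measure condition

$$|\{x\in\Gamma:\operatorname{dist}(\bar q(x),\{u_a,u_b\})\le t\}|\le Ct\qquad\forall t>0.\tag{3.5}$$

**Proposition 3.3.** *The following statements hold for small $\alpha$.*

*(i) $\|u_\alpha-\bar u\|_\Gamma\le C\max_j\rho_j^2$.*

*(ii) If the control bounds are inactive, then $u_\alpha=U(\rho(\alpha))$. Here $U$ is a smooth map from a neighborhood of $0\in\mathbb R^n$ to $L^2(\Gamma)$ that is even in each variable. It is analytic if $y_c$ and the charts are analytic near the contact points.*

*(iii) Let (3.5) hold and let all $k_j$ be equal, with $\rho$ the common value of the $\rho_j$. Then $u_\alpha=\bar u+\rho^2\dot u+O(\rho^3)$ in $L^2(\Gamma)$, for some $\dot u$ independent of $\alpha$.*

*Proof.* By evenness, $\|\mathcal F(\bar u,\bar m,\rho)\|\le C|\rho|^2$. Hence (i) follows from (3.4) and Lemma 3.2.

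In case (ii), the projection can be omitted near $(\bar u,\bar m,0)$. The implicit function theorem applies, since $\mathcal L_1$ is invertible. Evenness follows from local uniqueness.

For (iii), let $\bar\chi$ be the indicator function of $\{u_a<\bar q<u_b\}$, and evaluate $Q$ at the solution of (3.4). The proof of (i) also gives $|m^\alpha-\bar m|\le C\rho^2$, so $\|Q-\bar q\|_{C(\Gamma)}\le C\rho^2$. The function $\Pi Q-\bar u-\bar\chi(Q-\bar q)$ is bounded by $C\rho^2$. By (3.5) it vanishes outside a set of measure $C\rho^2$, so its $L^2$-norm is $O(\rho^3)$. Taylor expansion of (3.4) now gives

$$\mathcal L_{\bar\chi}(u_\alpha-\bar u,m^\alpha-\bar m)=\rho^2r_0+O(\rho^3)$$

with a fixed $r_0$. It remains to apply $\mathcal L_{\bar\chi}^{-1}$. ∎

## 4. Discretization

We show that the discrete solution satisfies (3.4) up to a small residual. Throughout this section, $h$ and $\alpha\ge0$ are sufficiently small, independently of each other.

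### 4.1. Finite element estimates

Let $S_h$ and $G_h$ be the Galerkin approximations of $S$ and $G$. By [14, Theorems 3.2 and 3.3],

$$\|(S-S_h)w\|_Y\le C\min\{h^{3/2}\|w\|_\Gamma,\ \eta\|w\|_{H^{1/2}(\Gamma)}\}.\tag{4.1}$$

We also use the standard bounds

$$\|(G-G_h)f\|_{L^\infty(\Omega)}\le Ch^{1/2}\|f\|_{L^2(\Omega)},\qquad\|G_h\mu\|_{L^\infty(\Omega)}\le C\ell_h\|\mu\|_{\mathcal M(K)}.\tag{4.2}$$

The second follows from the discrete Sobolev inequality $\|\chi\|_{L^\infty}^2\le C\ell_h\|\chi\|_{H^1}^2$ on $V_h$.

If all interior angles ($d=2$) or edge angles ($d=3$) of $\Omega$ are smaller than $2\pi/3$, then

$$\|(G-G_h)f\|_\Gamma\le Ch^2|\log h|^{3/2}\|f\|_{H^2(\Omega)}.\tag{4.3}$$

This is proved, with weaker norms of $f$, in [1] for $d=2$ and in [18, Corollary 10] for $d=3$. We set

$$\beta_h=\begin{cases}h^2|\log h|^{3/2}&\text{if this angle condition holds and }y_d\in H^2(\Omega),\\ h^{3/2}&\text{otherwise.}\end{cases}$$

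Let $\Pi_h$ be the $L^2(\Gamma)$-projection onto $U_h\cap U_{ad}$, and let $I_h$ denote nodal interpolation.

**Lemma 4.1.** *For $q$ in a bounded subset of $X$, we have $\|\Pi_hq-\Pi q\|_\Gamma\le Ch^s$.*

*Proof.* Put $u=\Pi q$. We argue as Falk [7]. From $\|\Pi_hq-q\|_\Gamma\le\|I_hu-q\|_\Gamma$ and $(\Pi_hq-u,u-q)_\Gamma\ge0$ we obtain

$$\|\Pi_hq-u\|_\Gamma^2\le\|I_hu-u\|_\Gamma^2+2(I_hu-u,u-q)_\Gamma.$$

On each face, $q$ extends to an $H^{3/2}$-function on the hyperplane containing that face. The map $w\mapsto w_+$ is bounded on $H^s(\mathbb R^{d-1})$ for $s<3/2$, see [2]. Therefore $(q-u_b)_+$, $(u_a-q)_+$ and $u$ are locally bounded in $H^s$. In particular, $\|I_hu-u\|_\Gamma\le Ch^s$.

A boundary element $e$ contributes to the last inner product only if $q$ takes the value $u_a$ or $u_b$ on $\bar e$. Suppose that $w=q-u_b$ vanishes at a point of $\bar e$, and let $D$ be the ball of radius $h$ around this point in the hyperplane. There are affine functions $l_1,l_2$, with $l_1=0$ at the center, such that

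$$|w-l_1|+|w_+-l_2|\le\epsilon:=Ch^{s-(d-1)/2}\big(|w|_{H^s(D)}+|w_+|_{H^s(D)}\big)\quad\text{on }D.$$

Then $|(l_1)_+-l_2|\le\epsilon$. Symmetric second differences around the center give $|l_1|\le4\epsilon$, so $|u-q|\le|w|\le5\epsilon$ on $e$. The value $u_a$ is treated in the same way. The balls have bounded overlap, so the $L^2$-norm of $u-q$ over all contributing elements is at most $Ch^s$. ∎

### 4.2. The discrete optimality system

By (4.1), $(u_b,0)$ is a Slater point of (P$_h^\alpha$) with a margin independent of $h$. Hence there is a multiplier $\mu_h\ge0$, a measure on $K$. In Scheme II it is $\alpha^{-1}(y_c-y_h)_+\,dx|_K$. Comparing the Lagrangian at the solution with its value at $(u_b,0)$ gives

$$\|\mu_h\|_{\mathcal M(K)}+\|y_h\|_{L^2(\Omega)}\le C.$$

With $p_h=G_h(y_h-y_d-\mu_h)$ and $q_h=-\nu^{-1}p_h|_\Gamma$, the optimality conditions are

$$u_h=\Pi_hq_h,\qquad(\psi v+\phi p_h,\chi)=\xi\langle\mu_h,\chi\rangle\quad\forall\chi\in Z.$$

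We introduce

$$w_h=\xi v+\tfrac{\xi\phi}\psi p_h,\qquad f_h=y_c-y_h+\tfrac{\xi\phi}\psi p_h.$$

Then $w_h\in Z$, $f_h-y_c\in V_h$, and

$$(w_h,\chi)=\alpha\langle\mu_h,\chi\rangle\quad\forall\chi\in Z,\qquad w_h\ge f_h\text{ on }K,\qquad w_h=f_h\text{ on }\operatorname{supp}\mu_h.\tag{4.4}$$

We have $y_h-S_hu_h=\psi^{-1}(\phi\xi G_h\mu_h-\phi^2G_hp_h)$. Therefore (4.2) and Assumption 1.2 give

$$\|y_h-S_hu_h\|_{L^\infty(\Omega)}+\|f_h-(y_c-S_hu_h)\|_{L^\infty(\Omega)}\le Ch^2/|\log h|.\tag{4.5}$$

**Lemma 4.2.** *Let $\tilde q=q(u_h,\mu_h)$. Then*

$$\|u_h-\Pi\tilde q\|_\Gamma\le Ch^s,\qquad\|y_h-Su_h\|_Y\le C\eta.\tag{4.6}$$

*As $(h,\alpha)\to0$, we have $u_h\to\bar u$, $\mu_h\rightharpoonup^*\bar\mu$, and $\tilde q\to\bar q$ uniformly. If the control bounds are inactive, then $\tilde q\in U_{ad}$ and*

$$\|u_h-\tilde q\|_{H^{-1/2}(\Gamma)}\le C\eta,\qquad\|u_h-\tilde q\|_\Gamma\le C\beta_h.\tag{4.7}$$

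*Proof.* For $w\in L^2(\Gamma)$,

$$\nu(q_h-\tilde q,w)_\Gamma=\langle\mu_h+y_d-y_h,(S_h-S)w\rangle+(Su_h-y_h,Sw).\tag{4.8}$$

By (4.1) and (4.5), $\|q_h-\tilde q\|_\Gamma\le Ch^{3/2}$. Since $\Pi_h$ is nonexpansive and $\tilde q$ is bounded in $X$, Lemma 4.1 gives the first bound in (4.6). For the second, apply (4.1) separately to $\Pi\tilde q$, which is bounded in $H^{1/2}(\Gamma)$, and to $u_h-\Pi\tilde q$.

From (4.4) we obtain $\|w_h\|_{L^2(\Omega)}^2=\alpha\langle\mu_h,f_h\rangle\le C\alpha$ and $\langle\mu_h,f_h\rangle\ge0$, also for $\alpha=0$. Since $|f_h-f_{u_h}|\le C\eta$ on $K$, Lemma 2.3 gives the convergence statements.

Now let the control bounds be inactive. An inverse estimate for $q_h-I_h\tilde q$ shows that $\|q_h-\tilde q\|_{C(\Gamma)}\le Ch^{s-1}$. Thus both $\tilde q$ and $q_h$ lie between the bounds, and $u_h=q_h$. The first estimate in (4.7) follows from (4.8), (4.1) and (4.6).

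It remains to prove the second estimate when $\beta_h=h^2|\log h|^{3/2}$. By duality, (4.3) gives $\|(S-S_h)w\|_{H^2(\Omega)^*}\le C\beta_h\|w\|_\Gamma$. The interior estimate [19, Theorem 5.1] and (2.1) yield

$$\|(S-S_h)w\|_{L^\infty(K)}\le C\big(\eta\|w\|_\Gamma+\|(S-S_h)w\|_{H^{-2}(\Omega'')}\big)\le C\beta_h\|w\|_\Gamma.$$

Finally, $y_h$ differs by $O(\eta)$ in $L^2(\Omega)$ from $S\tilde q$, which is bounded in $H^2(\Omega)$. Inserting these facts into (4.8) completes the proof. ∎

### 4.3. The discrete multiplier

**From now on, whenever Scheme I is used, all contact points are assumed to lie in $\Omega'$.** No such restriction is imposed on Scheme II.

Let $u^*=u_h$. If the control bounds are inactive, we also allow $u^*=\tilde q$. Write $f=f_{u^*}$, $F_j=F_j(u^*)$ and $z_j=z_j(u^*)$. By (4.5), Lemma 4.2 and (2.1), $u^*$ is close to $\bar u$ and

$$\|y_h-Su^*\|_Y+\|f_h-f\|_{L^\infty(K)}\le C\eta.\tag{4.9}$$

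Define $R_j>0$ by $R_j^2=\eta+\max\{(F_i)_+:k_i=k_j\}$.

**Lemma 4.3.** *The measure $\mu_h$ is carried by $\bigcup_jB_j$, and $f\ge-C\sqrt\eta\,R_j$ on $B_j\cap\operatorname{supp}\mu_h$. For $\varphi\in C^2(\overline{\Omega''})$,*

$$\Big|\alpha\int_{B_j}\varphi\,d\mu_h-\int_{B_j}\varphi f_+\,dx\Big|\le C\eta R_j^{d+k_j}\sup_{|x-z_j|\le CR_j}|\varphi(x)|+Ch^2\big(\alpha+R_j^{d+2+k_j}\big)\|D^2\varphi\|_\infty.\tag{4.10}$$

*Proof.* In Scheme II we have $\alpha\mu_h=(f_h)_+\,dx|_K$. By (4.9), the functions $(f_h)_+$ and $f_+$ differ by at most $C\eta$, and both vanish outside $\{f\ge-C\eta\}$. The assertions follow from (3.2). Scheme I is treated in Appendix A. ∎

The next result is the key estimate. We compare $\mu_h$ with the measure (3.3) of the *same mass*, which gains a factor $\rho_j$.

**Proposition 4.4.** *Let $m_j=\mu_h(B_j)$. Then $B_j\cap\operatorname{supp}\mu_h$ lies within distance $C(\rho_j+\sqrt\eta)$ of $z_j$, and*

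$$|F_j-\rho_j^2\Theta_j(u^*,m_j,\rho_j)|\le C\eta,\tag{4.11}$$

$$\Big\|\int_{B_j}N\,d\mu_h-A_j(u^*,m_j,\rho_j)\Big\|_\Gamma\le\frac{C\eta}{\rho_j+\sqrt\eta}.\tag{4.12}$$

*Proof.* By Lemma 4.2, $m_j$ is close to $\bar m_j>0$. So $B_j$ meets the support of $\mu_h$, and Lemma 4.3 gives

$$F_j\ge-C\sqrt\eta\,R_j.\tag{4.13}$$

Let $\lambda_j$ and $\sigma_j\sim\rho_j^2$ be given by (3.3) for $(u^*,m_j)$. Put $b=(d+k_j)/2$ and $\mathcal I(t)=\int_{B_j}(t+f-F_j)_+\,dx$. By (3.2), $\mathcal I'(t)\sim t_+^b$. Since $\mathcal I(\sigma_j)=\alpha m_j$, the choice $\varphi=1$ in (4.10) gives

$$c\,|\sigma_j-(F_j)_+|\,\max\{\sigma_j,(F_j)_+\}^b\le|\mathcal I(\sigma_j)-\mathcal I(F_j)|\le C\eta R_j^{2b}.\tag{4.14}$$

First let $j$ be an index with $R_j^2=\eta+(F_j)_+$. We distinguish whether or not the maximum in (4.14) exceeds $\eta$. In both cases $|\sigma_j-(F_j)_+|\le C\eta$, and therefore

$$R_j\sim\rho_j+\sqrt\eta.$$

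Both sides depend only on the type, so this relation holds for every $j$. Then (4.14) gives $|\sigma_j-(F_j)_+|\le C\eta$ for every $j$. If $F_j<0$, it follows that $R_j\le C\sqrt\eta$, and (4.13) gives $F_j\ge-C\eta$. This proves (4.11). The statement on the support follows from Lemma 4.3 and (3.1).

For (4.12), let $\|w\|_\Gamma\le1$ and $\varphi=Sw-Sw(z_j)$. Since the masses agree, we have to estimate $\int_{B_j}\varphi\,d(\mu_h-\lambda_j)$. We have $|\varphi|\le CR_j$ within distance $CR_j$ of $z_j$, and hence on both supports. This settles the case $\rho_j\le\sqrt\eta$.

If $\rho_j>\sqrt\eta$, then $R_j\sim\rho_j$. By (4.11) and (3.2),

$$\int_{B_j}|f_+-(\sigma_j+f-F_j)_+|\,dx\le C\eta\rho_j^{d+k_j}.$$

Together with (4.10) and $\alpha=\rho_j^{d+2+k_j}$, this yields

$$\Big|\int_{B_j}\varphi\,d(\mu_h-\lambda_j)\Big|\le C\alpha^{-1}\eta\rho_j^{d+k_j+1}+Ch^2\le C\eta/\rho_j.\qquad∎$$

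## 5. Convergence analysis

### 5.1. A priori error estimates

Let $\rho_{\min}$ and $\rho_{\max}$ be the smallest and the largest of the $\rho_j$, and set

$$\delta(h,\alpha)=\frac\eta{\rho_{\min}+\sqrt\eta}.$$

**Theorem 5.1.** *Let $y_c$ be nondegenerate. Consider Scheme II, or Scheme I if all contact points lie in $\Omega'$. There are $h_0,\alpha_0>0$ such that, for $h\le h_0$ and $\alpha\le\alpha_0$,*

$$\|u_h-u_\alpha\|_\Gamma+\|y_h-Su_\alpha\|_Y\le C\big(\delta(h,\alpha)+h^s\big),\tag{5.1}$$

$$\|u_h-\bar u\|_\Gamma+\|y_h-\bar y\|_Y\le C\big(\rho_{\max}^2+\delta(h,\alpha)+h^s\big).\tag{5.2}$$

*If the control bounds are inactive, then*

$$\|y_h-Su_\alpha\|_Y\le C\delta(h,\alpha),\qquad\|u_h-u_\alpha\|_\Gamma\le C\big(\delta(h,\alpha)+\beta_h\big).\tag{5.3}$$

*Proof.* By (4.12), $\|Q(u^*,m,\rho)-q(u^*,\mu_h)\|_\Gamma\le C\delta(h,\alpha)$. Lemma 3.2, (3.4) and (4.11) therefore give

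$$\|u^*-u_\alpha\|_\Gamma\le C\|\mathcal F(u^*,m,\rho)\|\le C\big(\|u^*-\Pi q(u^*,\mu_h)\|_\Gamma+\delta(h,\alpha)\big).$$

For $u^*=u_h$, the first term on the right is $O(h^s)$ by (4.6). With (4.9) this proves (5.1), and (5.2) follows from Proposition 3.3(i).

If the control bounds are inactive, take $u^*=\tilde q=\Pi q(u_h,\mu_h)$. The first term is then at most $C\|S(u_h-\tilde q)\|_{L^2(\Omega)}\le C\eta$. Now (5.3) follows from (4.9) and (4.7). ∎

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, suppose that all contact points have the same type $k$, and let $\alpha=\eta^{(d+2+k)/3}$. Then*

$$\|u_h-\bar u\|_\Gamma+\|y_h-\bar y\|_Y\le Ch^{4/3}|\log h|^{2/3}.$$

*For Scheme II and arbitrary types, the coupling $\alpha=\eta^{(d+1)(d+2)/(2d+3)}$ gives the bound $C\eta^{(d+2)/(2d+3)}$. Up to logarithms, this is order $8/7$ for $d=2$ and $10/9$ for $d=3$.*

*Proof.* In the first case all $\rho_j$ equal $\eta^{1/3}$. In the second, insert $\rho_{\max}^2\le\alpha^{1/(d+1)}$ and $\rho_{\min}\ge\alpha^{1/(d+2)}$ into (5.2). ∎

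### 5.2. Extrapolation

Let $L$ be a common multiple of the numbers $d+2+k_j$, and let $\kappa\ge L/(d+2+\min_jk_j)$. If all types equal $k$, we may take $L=d+2+k$ and $\kappa=1$. The choices $L=60$ for $d=2$ and $L=840$ for $d=3$, with $\kappa=L/(d+2)$, require no knowledge of the solution.

Given $M\in\mathbb N$ and $r>0$, solve (P$_h^\alpha$) on one and the same mesh for $\alpha_i=(ir)^L$, $i=1,\dots,M$. Each of these problems must satisfy Assumption 1.2, for instance with $\phi=0$. Denote the solutions by $(y_h^i,u_h^i)$ and define

$$(\hat y_h,\hat u_h)=\sum_{i=1}^M\gamma_i\,(y_h^i,u_h^i),\qquad\gamma_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i+1}(M!)^2}{(M-i)!\,(M+i)!}.$$

The $\gamma_i$ are the Lagrange weights at $0$ for the nodes $1^2,\dots,M^2$. Thus

$$\sum_i\gamma_i=1,\qquad\sum_i\gamma_i\,i^{2l}=0\quad(1\le l<M),\qquad|\gamma_i|\le2.\tag{5.4}$$

**Theorem 5.3.** *Let the assumptions of Theorem 5.1 hold and let $h$ be sufficiently small.*

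*(i) Let the control bounds be inactive, let $M$ be fixed, and let $r=\eta^{1/(2M+\kappa)}$. Then*

$$\|\hat y_h-\bar y\|_Y\le C_M\,\eta^{2M/(2M+\kappa)},\qquad\|\hat u_h-\bar u\|_\Gamma\le C_M\big(\eta^{2M/(2M+\kappa)}+\beta_h\big).$$

*(ii) Let the control bounds be inactive, and let $y_c$ and the charts be analytic near the contact points. For $M=\lceil|\log h|\rceil$ and $r=M^{-2}$,*

$$\|\hat y_h-\bar y\|_Y\le Ch^2|\log h|^{2\kappa+2},\qquad\|\hat u_h-\bar u\|_\Gamma\le C\big(h^2|\log h|^{2\kappa+2}+|\log h|\,\beta_h\big).$$

*(iii) Let the control bounds be possibly active. Assume (3.5) and that all types equal $k$. For $L=d+2+k$, $M=2$ and $r=\eta^{1/4}$,*

$$\|\hat u_h-\bar u\|_\Gamma+\|\hat y_h-\bar y\|_Y\le C_sh^s\qquad\text{for every }s<3/2.$$

*Proof.* We split the error as

$$\hat u_h-\bar u=\sum_i\gamma_i(u_h^i-u_{\alpha_i})+\Big(\sum_i\gamma_iu_{\alpha_i}-\bar u\Big),$$

and likewise for the state. The first sum is estimated by Theorem 5.1 and $\delta(h,\alpha_i)\le\eta r^{-\kappa}$.

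In cases (i) and (ii), every $\rho_j(t^L)$ is an integer power of $t$. By Proposition 3.3(ii), the map $t\mapsto u_{t^L}$ extends to an even smooth function near $0$, which is analytic in case (ii). By (5.4), its Taylor terms of degrees $2,\dots,2M-2$ cancel in the second sum.

In case (i), the second sum is therefore at most $C_Mr^{2M}$. By (5.3), the state error is at most $C_M(r^{2M}+\eta r^{-\kappa})$. The control error has the additional term $C_M\beta_h$. This proves (i).

In case (ii), the Taylor remainder at $t$ is at most $(C|t|)^{2M}$, with $C$ independent of $M$. The state error is thus bounded by

$$CM\big((C/M)^{2M}+\eta M^{2\kappa}\big)\le Ch^2|\log h|^{2\kappa+2}.$$

The control error has the additional term $CM\beta_h$.

In case (iii), Proposition 3.3(iii), (5.4) and (5.1) give the bound $C(r^3+\eta/r+h^s)\le C(\eta^{3/4}+h^s)$. ∎

**Remark 5.4.** If all contact points have the same type, the orders for the state in (i) are $4/3,\ 8/5,\ 12/7,\dots$, up to logarithms. In (ii), all parameters satisfy $\alpha_i\ge c|\log h|^{-2L}$. Almost second order accuracy is thus obtained from problems whose regularization parameters are only logarithmically small. The limit $3/2$ in (iii) is the approximation order of linear elements for a control with a kink that the mesh does not resolve. Replacing $\hat u_h$ by $\Pi\hat u_h$ restores the control bounds without increasing the control error.

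## 6. Lower bounds

Let $\mathcal Y_0$ be the open set of nondegenerate bounds whose contact points all lie in $\Omega'$. In this section $y_c\in\mathcal Y_0$, and

$$\rho=\alpha^{1/(d+2)},\qquad H=D^2g(x_1),\qquad e_h=\|u_h-\bar u\|_\Gamma.$$

We first show that an accurate control forces accurate moments of the multiplier.

**Lemma 6.1.** *If $\operatorname{supp}\mu_h$ lies within a small distance $R$ of the contact points, then*

$$|\mu_h(B_j)-\bar m_j|+\Big|\int_{B_j}(x-x_j)\,d\mu_h\Big|\le C(e_h+h^s+R^2).$$

*Proof.* The function $\tilde q$ is uniformly bounded, and $\bar q$ stays away from the control bounds on $\Gamma_0$. Hence $|\tilde q-\bar q|\le C|\Pi\tilde q-\bar u|$ on $\Gamma_0$. By (4.6),

$$\Big\|\int N\,d(\mu_h-\bar\mu)\Big\|_{L^2(\Gamma_0)}\le C(e_h+h^s).$$

Expand $N$ to first order at each $x_j$ and apply Lemma 2.1. ∎

### 6.1. The unregularized and the weakly regularized problem

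The next theorem covers both discretizations analyzed in [14].

**Theorem 6.2.** *Fix a sequence of meshes with $h\to0$, and parameters for Scheme I with $\alpha=o(h^{d+2})$. The value $\alpha=0$ is allowed. Then the bounds for which*

$$\limsup_{h\to0}\ e_h/h>0$$

*are dense in $\mathcal Y_0$.*

For each of these bounds, and on the same meshes, Corollary 5.2 gives the error $O(h^{4/3}|\log h|^{2/3})$ after a change of the parameters alone.

*Proof. Step 1: a family of bounds.* Let $y_c\in\mathcal Y_0$. We may assume $\bar y(x_1)\ne0$. Indeed, passing to $y_c[\bar\mu+\epsilon\delta_{x_1},g]$ with small $\epsilon>0$ changes the optimal control by Lemma 2.1. By (2.3), it then strictly increases the state at $x_1$.

Take $\chi_1\in C_c^\infty(B_1)$ equal to one near $x_1$. For $a$ in a small closed ball $B$ around $x_1$, set

$$g^a(x)=g\big(x-\chi_1(x)(a-x_1)\big),\qquad\mu^a=\bar\mu+\bar m_1(\delta_a-\delta_{x_1}),\qquad u^a=u[\mu^a].$$

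The bound $y_c[\mu^a,g^a]$ belongs to $\mathcal Y_0$, has the contact points $a,x_2,\dots,x_n$, and tends to $y_c$ as $a\to x_1$. The map $a\mapsto u^a$ is Lipschitz by (2.3). The constants in (4.5), (4.6) and Lemma 6.1 are uniform in $a$. The corresponding error $e_h(a)$ is continuous in $a$, by strict convexity and the Slater condition.

Since $B$ can be taken arbitrarily small, it suffices to exclude that $e_h(a)=o(h)$ for every $a\in B$. Suppose that this holds. By Baire's theorem, for each $\epsilon>0$ there is a ball in $B$ on which $e_h\le\epsilon h$ for all small $h$. Along a subsequence we thus find elements $E_h\subset B$ with

$$\sup_{a\in E_h}e_h(a)=o(h).$$

Each $E_h$ contains a ball with center $b=b_h$ and radius $r_0h$, where $r_0>0$ is fixed. We consider $a=b+h\hat a$ with $|\hat a|<r_0$, and mark the associated discrete quantities by a superscript $a$.

*Step 2: the local problem.* By (4.4) and an inverse estimate,

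$$\|w_h^a\|_{L^\infty}^2\le Ch^{-d}\|w_h^a\|_{L^2}^2\le C\alpha h^{-d}\|w_h^a\|_{L^\infty}.$$

Hence $w_h^a=o(h^2)$ uniformly. It follows that every point of $\operatorname{supp}\mu_h^a$ maximizes $f_h^a$ over $K$ up to $o(h^2)$.

Put $d_h=(S-S_h)u^b$, so that $|d_h|\le C\eta$ on $K$. Since $\|u_h^a-u^b\|_\Gamma\le Ch$, (4.1) and (4.5) give

$$f_h^a=-g^a+S(u^a-u_h^a)+d_h+o(h^2)\quad\text{on }K.$$

The second term is $o(h)$ in $C^2$. Comparing a support point $x$ with the nearest contact point $x'$, we obtain

$$c|x-x'|^2\le o(h)|x-x'|+C\eta,$$

so $|x-x'|\le C\sqrt\eta$.

Use the variable $\zeta=(x-b)/h$, and let $\pi_h^{\hat a}$ be the normalized restriction of $\mu_h^a$ to $B_1$ in this variable. By Lemma 6.1, its barycenter tends to $\hat a$. On a ball $|\zeta|\le C\sqrt\eta/h$ containing all these supports, Taylor expansion gives, uniformly,

$$h^{-2}f_h^a(b+h\zeta)=\mathrm{const}+P_h(\hat a)\cdot\zeta-\Phi_h(\zeta)+o(1).$$

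Here $P_h(\hat a)\to H\hat a$, and

$$\Phi_h(\zeta)=\tfrac12\zeta^TH\zeta-h^{-2}d_h(b+h\zeta)$$

does not depend on $\hat a$. Let $W_h(\hat a)$ be the maximum of $P_h(\hat a)\cdot\zeta-\Phi_h(\zeta)$ over this ball. For $\zeta\in\operatorname{supp}\pi_h^{\hat a}$ and $|\hat a'|<r_0$, we then have

$$W_h(\hat a)=P_h(\hat a)\cdot\zeta-\Phi_h(\zeta)+o(1),\tag{6.1}$$

$$W_h(\hat a')-W_h(\hat a)\ge\big(P_h(\hat a')-P_h(\hat a)\big)\cdot\zeta-o(1).\tag{6.2}$$

*Step 3: the contradiction.* Integrating (6.2) with respect to $\pi_h^{\hat a}$ yields

$$W_h(\hat a')-W_h(\hat a)\ge\hat a^TH(\hat a'-\hat a)-o(1).$$

Apply this in both directions along a partition of the segment from $0$ to $\hat a$. Letting first $h\to0$ and then refining the partition, we obtain

$$W_h(\hat a)-W_h(0)\to\tfrac12\hat a^TH\hat a.$$

Choose $\zeta_h\in\operatorname{supp}\pi_h^{\hat a}$. Inserting $\hat a'=\hat a\pm\epsilon H^{-1}\mathbf e_i$ into (6.2), with the unit vectors $\mathbf e_i$, gives

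$$(\pm\epsilon\mathbf e_i+o(1))\cdot\zeta_h\le\pm\epsilon\hat a_i+C\epsilon^2+o(1).$$

Thus $\zeta_h$ is bounded, and $\zeta_h\to\hat a$ because $\epsilon$ is arbitrary. Now (6.1) implies

$$h^{-2}d_h(b+h\zeta_h)-W_h(0)\to0.\tag{6.3}$$

The function $S_hu^b$ is affine on $E_h$. For $|\zeta|\le r_0$, the expression $h^{-2}d_h(b+h\zeta)-W_h(0)$ is therefore, up to $O(h)$, a quadratic polynomial with Hessian $D^2(Su^b)(b)$. Apply (6.3) to finitely many points $\hat a$ that are unisolvent for quadratic polynomials. It follows that this Hessian tends to zero. By the state equation, however, its trace is $(Su^b)(b)$, which is close to $\bar y(x_1)\ne0$. ∎

### 6.2. Sharpness of the exponent 4/3

Assume $\bar y(x_1)\ne0$. Fix a small ball around $x_1$ in $B_1$ on whose closure $\bar y$ does not vanish, and let $D$ be its half where $(x-x_1)\cdot\mathbf e_1>0$. Given a mesh $\mathcal T_h$, let $\mathcal T_h'$ be obtained by joining the barycenter of each element contained in $D$ to the vertices of that element. The new meshes are conforming, shape regular and quasi-uniform. We mark the associated quantities by a prime.

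**Theorem 6.3.** *Let $y_c\in\mathcal Y_0$ with $\bar y(x_1)\ne0$. Consider Scheme II on any sequence of meshes with $h\to0$, and let $\rho\to0$ and $\rho^2/\eta\to\infty$. Then*

$$\liminf_{h\to0}\frac{\max\{e_h,e_h'\}}{\rho^2+h^2/\rho}>0.$$

*In particular, $\max\{e_h,e_h'\}\ge ch^{4/3}$ for small $h$.*

*Proof.* Put $e=\max\{e_h,e_h'\}$. By (4.11), $c\rho^2\le F_1(u_h)\le Ce$. It remains to exclude that $e=o(h^2/\rho)$ along a subsequence.

In that case $\rho^2=o(h^2/\rho)$, so $\rho=o(h^{2/3})$ and $h^s=o(h^2/\rho)$. Moreover $e=o(h)$ and $h=o(\rho)$. By Proposition 4.4, both multipliers are supported within distance $C\rho$ of the contact points. Lemma 6.1 gives

$$\int_{B_1}d(\mu_h'-\mu_h)=o(h^2/\rho),\qquad\int_{B_1}(x-x_1)\,d(\mu_h'-\mu_h)=o(h^2/\rho).\tag{6.4}$$

Use the variable $\zeta=(x-x_1)/\rho$. By (4.9) and (4.11), both $\rho^{-2}f_h$ and $\rho^{-2}f_h'$ converge locally uniformly to

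$$\Theta_1(\bar u,\bar m_1,0)-\tfrac12\zeta^TH\zeta.$$

Let $\mathcal E$ be the centered ellipsoid on which this limit is positive. On $B_1$ we can write

$$(f_h')_+-(f_h)_+=\vartheta_h\,(f_h'-f_h),\qquad0\le\vartheta_h\le1,$$

with $\vartheta_h=1$ where both functions are positive and $\vartheta_h=0$ where neither is. As functions of $\zeta$, the $\vartheta_h$ have uniformly bounded supports and converge to $1_{\mathcal E}$ in $L^1$.

Next we compare the two Galerkin approximations. Let $b_E$ be the hat function at the barycenter of a refined element $E$. Since $\int_E\nabla b_E\,dx=0$, we have $(\nabla b_E,\nabla\chi)=0$ for all $\chi\in V_h$. Testing the equation for $S_h'\bar u$ with the $b_E$ and with $V_h$ gives

$$(S_h-S_h')\bar u=\mathsf b-G_h\mathsf b,\qquad\mathsf b=\sum_Ec_Eb_E,\qquad c_E=\frac{(S_h'\bar u,b_E)}{\|\nabla b_E\|^2_{L^2}}.$$

All $c_E$ have the sign of $\bar y(x_1)$, and $|c_E|\sim h^2$. By (4.2) and the embedding $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, the oscillation of $G_h\mathsf b$ on $\{|\zeta|\le C\}$ is $o(h^2)$. The oscillation of $S(u_h-u_h')$ there is $O(e\rho)=o(h^2)$. By (4.1),

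$$f_h'-f_h=S(u_h-u_h')+(S_h-S_h')\bar u+O(h^{3/2}e)=h^2t_h+\mathsf b+o(h^2)$$

on this set, with a constant $t_h$. Since $\alpha=\rho^{d+2}$, we obtain

$$\int_{B_1}\varphi\,d(\mu_h'-\mu_h)=\frac{h^2}{\rho^2}\int\varphi\,\vartheta_h\,\big(t_h+h^{-2}\mathsf b+o(1)\big)\,d\zeta.$$

For $\varphi=1$, (6.4) shows that $t_h$ is bounded. For $\varphi=\rho\zeta_1$, (6.4) and the symmetry of $\mathcal E$ then give

$$\int_{\mathcal E}\zeta_1\,h^{-2}\mathsf b\,d\zeta\to0.$$

But $\mathsf b$ has a fixed sign and vanishes for $\zeta_1<0$. The mean of $h^{-2}|\mathsf b|$ over each refined element is at least $c$, and the rescaled elements have diameters at most $h/\rho\to0$. Hence the last integral stays away from zero, a contradiction. ∎

## Appendix A. Proof of Lemma 4.3 for Scheme I

All types are zero, so the $R_j$ have a common value $R\ge\sqrt\eta\ge h$. We extend $f_+$ by zero outside $K$. By (3.1), $|\nabla f|\le CR$ within distance $Ch$ of the set $\{x\in K:f(x)\ge-CR^2\}$.

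Let $x^i$ be the nodes and $\varphi_i$ the hat functions. A subscript $i$ on a function denotes its value at $x^i$. Put

$$a_i=(w_h,\varphi_i)=\alpha\langle\mu_h,\varphi_i\rangle\ge0,\qquad e=w_h-I_hf_+,\qquad r=w_h-I_hf_h.$$

By (4.4) and (4.9), at nodes in $K$ we have

$$r_i\ge0,\qquad-f_-(x^i)-C\eta\le e_i\le r_i+C\eta.\tag{A.1}$$

Since $f_h-y_c\in V_h$, we also have

$$r=y_c-I_hy_c\le Ch^2\quad\text{on }\operatorname{supp}\mu_h.\tag{A.2}$$

*Step 1: a uniform bound.* We adapt the exponential localization of the $L^2$-projection [6] to the constrained case. Fix a node $x^0$, and set

$$\omega(x)=\exp(-\epsilon|x-x^0|/h),\qquad\chi=I_h(\omega e).$$

Until $\epsilon\in(0,1]$ is fixed, all constants are independent of it. On each element $E$ we have $|\chi-\omega e|\le C\epsilon\,\omega\max_E|e|$. For small $\epsilon$, therefore,

$$\tfrac12\int_\Omega\omega e^2\le(e,\chi)=\alpha\langle\mu_h,\chi\rangle-(I_hf_+,\chi).\tag{A.3}$$

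Let $x\in\bar E\cap\operatorname{supp}\mu_h$, and let $\tilde E$ be the patch of elements touching $E$. If all vertices of $E$ lie in $K$, then (A.1) and (A.2) give

$$\chi(x)\le\sum_i\omega_i(r_i+C\eta)\varphi_i(x)\le C\eta\,\omega(x).$$

Otherwise $\bar E$ meets $\partial K$. Then $I_hf_+=0$ on $\tilde E$ and $e(x)=f_h(x)<0$, so $\chi(x)\le C\epsilon\,\omega(x)\max_E|e|$. In both cases,

$$\alpha\mu_h(\bar E)\le\sum_{x^i\in\bar E}a_i\le\int_{\tilde E}(|e|+I_hf_+).$$

Since $I_hf_+\le R^2$, summation over the elements yields

$$\alpha\langle\mu_h,\chi\rangle\le C\eta\int_\Omega\omega\,(|e|+R^2)+C\epsilon\int_\Omega\omega e^2.$$

Only nodes near the contact points contribute to the last term of (A.3). By (A.1),

$$-(I_hf_+,\chi)\le\sum_i\omega_i\big(f_-(x^i)+C\eta\big)(I_hf_+,\varphi_i).$$

If $f_-(x^i)(I_hf_+,\varphi_i)\ne0$, then $f$ has a zero in $\operatorname{supp}\varphi_i$, and $|f|\le ChR$ on this patch. The sum is thus at most $C\eta R^2\int_\Omega\omega$.

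We now fix $\epsilon$ small enough and apply Young's inequality. This gives

$$ch^d|e(x^0)|^2\le\int_\Omega\omega e^2\le C\eta R^2\int_\Omega\omega\le C\eta R^2h^d.$$

Together with $|I_hf_+-f_+|\le ChR$, we obtain

$$\|w_h-f_+\|_{L^\infty(\Omega)}\le\tau:=C_1\sqrt\eta\,R.\tag{A.4}$$

On $\operatorname{supp}\mu_h$ we have $f\ge w_h-C\eta\ge-C\tau$. This proves the assertions on the support.

*Step 2: the nodal masses.* We claim that

$$\sum_i|a_i-(f_+,\varphi_i)|\le C\eta R^d.\tag{A.5}$$

A term vanishes unless $\operatorname{supp}\varphi_i$ meets $\{x\in K:f(x)\ge-C\tau\}$. We divide the remaining nodes into two classes, using a sufficiently large constant $C_2$.

If $f(x^i)\le C_2\tau$, then $\operatorname{supp}\varphi_i$ lies in $\{x\in K:|f(x)|\le C\tau\}$. By (3.1) and $d\ge2$, this set has volume at most $C\tau R^{d-2}$. By (A.4), these nodes contribute at most $C\tau^2R^{d-2}\le C\eta R^d$.

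If $f(x^i)>C_2\tau$, then (A.4) gives $w_h\sim f(x^i)$ within distance $3h$ of $x^i$. Hence $a_i>0$, and $a_l\le Ca_i$ for all neighboring nodes $x^l$. Since $r\ge r_i\varphi_i$ on $\operatorname{supp}\varphi_i$, (A.2) yields

$$r_ia_i\le\alpha\int_{\operatorname{supp}\varphi_i}r\,d\mu_h\le Ch^2\sum_{x^l\in\operatorname{supp}\varphi_i}a_l\le Ch^2a_i.$$

Thus $0\le r_i\le Ch^2$. The same argument applies at the neighbors of $x^i$, so $|w_h-f_+|\le C\eta$ on $\operatorname{supp}\varphi_i$. These patches cover a volume of at most $CR^d$, which proves (A.5).

Finally, all nodes contributing to (A.5) lie within distance $CR$ of some $z_j$. Therefore (A.5) gives (4.10), without its last term, when $\varphi$ is replaced by $I_h\varphi$ on the left-hand side. The replacement costs at most

$$Ch^2\|D^2\varphi\|_\infty\Big(\alpha\mu_h(B_j)+\int_{B_j}f_+\,dx\Big)\le Ch^2(\alpha+R^{d+2})\|D^2\varphi\|_\infty.\qquad∎$$
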